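\documentclass[journal,11pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\td}{\tilde{\delta}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\tP}{\tilde{\Psi}}
\newcommand{\hx}[1]{\hat{\xi}^{(#1)}}

\begin{document}

\title{A short proof of the out-of-sample equivalents\\ of large mean-variance portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rubio, Mestre and Palomar described the out-of-sample performance of large mean-variance portfolios, built with shrinkage and weighted sampling, through deterministic equivalents of six random forms. We give a short, self-contained proof of their theorem. Starting from the deterministic equivalent, we exchange a fixed multiple of the covariance matrix for one sample at a time. By the recursive least-squares identity, each exchange costs a martingale difference plus a term controlled by the error already committed, and Gronwall's inequality closes the estimate. This gives three of the six equivalents. One derivative gives the other three, as well as the consistent estimators of the same paper. The only quoted probabilistic estimate is Burkholder's inequality. The proof uses no complex analysis, no Gaussian calculus and no stability analysis of a fixed-point equation, and it covers independent entries with bounded moments of some order larger than eight.
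\end{abstract}

\section{Introduction}\label{secIntro}

\subsection{Background and research motivations}

A mean-variance portfolio \cite{M52} has to be computed from estimated moments. When the number $M$ of assets is comparable to the number $N$ of observations, its realized risk can be far above the risk seen in the sample. Shrinking the covariance estimate \cite{LW03} and weighting the observations are common remedies. Rubio, Mestre and Palomar \cite{RMP} reduced the performance of such portfolios to six random forms. Their main theorem gives an almost sure deterministic equivalent of each, and a second theorem gives consistent estimators of the two forms that make up the realized risk.

The proof in \cite{RMP} imports a resolvent theorem from \cite{RM11}. It then treats two of the forms by leave-one-out expansions and analytic continuation, and two others by differentiating two auxiliary systems of equations. Apart from its length, there are two reasons to revisit it. Stark and D\"ornemann \cite{SD26} report a counterexample to an averaging lemma on which \cite{RM11} relies, and they give a new proof for unweighted samples. Also, the martingale statement \cite[Theorem 3]{RMP}, which is used for the two cross terms, fails as written for independent random signs. The main theorem is nevertheless true.

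Several other routes lead to results of this kind. These include Gaussian integration by parts with the Poincar\'e inequality \cite{HKLNP08,RMH12}, leave-one-out expansions \cite{HLNV13,SD26}, and concentration of measure \cite{LC18,Ch22}. They share a three-stage plan: control the fluctuations, show that a trace nearly solves a fixed-point equation, and show that a near solution is close to the solution. Forms that contain the sample mean, or two resolvents, then need further arguments. The short proofs in \cite{Y16,O24} concern the eigenvalue distribution, which does not determine the six forms. Related two-resolvent formulas are derived by free probability in \cite{AZP24}.

We follow a dynamic route instead, and its ingredients have precedents. Adding the samples one at a time goes back to Marchenko and Pastur \cite{MP67}. The closest earlier work is that of Cheng and Montanari \cite{CM24}. In a long, dimension-free analysis of ridge regression with unweighted samples, they trade samples against a multiple of the population covariance so as to obtain an approximate martingale. The random characteristics of von Soosten and Warzel \cite{SW19} are a continuous-time counterpart. Columns are exchanged in forms like ours in \cite{EK11,YMS26}, in order to compare two random ensembles. Our one-column identity is the cost update of recursive least squares \cite{H02}, and an expanded version of it appears in \cite{YMS26}. Obtaining two resolvents by differentiating one is standard, and is done in \cite{RMP} itself; see also the account of Louart's work in \cite[Section 1.1]{SD26}.

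\subsection{Contributions and structure of the work}

The contribution is a proof that consists of one estimate (Proposition \ref{propMain}) and its derivative (Proposition \ref{propDer}). Three choices keep it short.

First, the interpolation starts at the claimed equivalent and follows a nonrandom schedule. The error is then zero at the start and obeys a linear recursive inequality, which replaces all three stages above. Second, the sample mean is updated together with the covariance matrix, so that a single scalar recursion treats three forms at once. Third, we perturb the equivalent instead of the model. The perturbed model is then explicit, and no second system has to be solved or differentiated implicitly.

Section \ref{secData} sets up the model and Section \ref{secMain} states the results. Section \ref{secVal} checks them in solvable cases, and Section \ref{secCon} concludes. The appendices contain the complete proofs and use no result from random matrix theory.

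\section{Data model and problem formulation}\label{secData}

\subsection{Weighted sampling and shrinkage}

Suppose that the returns have covariance matrix $\Sigma$, and that a weighted sample covariance matrix is shrunk with intensity $\rho\in(0,1)$ towards a positive definite target $\Sigma_0$. Put $R=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ and $\alpha=\rho/(1-\rho)$. In \cite[Section III]{RMP}, the resulting portfolios are expressed through the following model, which is our starting point:\footnote{\textbf{Notation}: $(\cdot)^H$ is the conjugate transpose, and $A\succeq B$ means that $A-B$ is nonnegative definite. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_r=(\E|Y|^r)^{1/r}$. The relation $a\asymp b$ means that $a-b\to0$ almost surely as $M\to\infty$. Dependence on $M$ is suppressed. The letter $K$ denotes positive constants that depend only on the bounds in the assumptions, and $O(\epsilon)$ is a quantity that is surely at most $K\epsilon$ in modulus.}
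\begin{equation}\label{model}
Z=[z_1,\dots,z_N]=N^{-1/2}R^{1/2}XT^{1/2},\qquad \hS=ZZ^H+\alpha I .
\end{equation}
Here $X$ is an $M\times N$ noise matrix, $T=\diag(t_1,\dots,t_N)$ holds the weights, and $R^{1/2}$ is any square matrix with $R^{1/2}(R^{1/2})^H=R$. A nonrandom $M$-vector $u$ represents the budget vector or the true mean. For a nonrandom $N$-vector $v$, the vector $Zv$ represents the noise in the sample mean. In the notation of \cite{RMP}, $Z=\tilde{\mathbf Y}_N/\sqrt N$, $u=\boldsymbol\upsilon_M$, $v=\boldsymbol\upsilon_N$ and $Zv=\hat{\boldsymbol\upsilon}_M$.

\subsection{Performance of sample portfolios}

Up to normalization, a sample portfolio is a vector
\[
w=\hS^{-1}m,\qquad m=u+Zv .
\]
Its in-sample return, realized variance and in-sample variance are, respectively,
\begin{equation}\label{FVS}
F(u,v)=m^H\hS^{-1}m,\qquad V(u,v)=w^HRw,\qquad S(u,v)=w^HZZ^Hw .
\end{equation}

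\section{Main results: Deterministic equivalents and consistent estimators}\label{secMain}

We work under the following hypotheses. All vectors and matrices may be real or complex.

\begin{description}
\item[\textbf{(As1)}] $R\succeq0$, the diagonal matrix $T\succeq0$, the vectors $u,v$ and the scalar $\alpha$ are nonrandom. The norms of $R,T,u,v$ are bounded uniformly in $M$, and $\inf_M\alpha>0$.

\item[\textbf{(As2)}] The entries of $X$ are independent, with $\E X_{ij}=0$ and $\E|X_{ij}|^2=1$. For some fixed $p>2$, the moments $\E|X_{ij}|^{4p}$ are bounded uniformly in $i,j,M$.

\item[\textbf{(As3)}] $N=N(M)$ satisfies $0<\liminf M/N\le\limsup M/N<\infty$.
\end{description}

The six forms of \cite{RMP} are
\begin{align*}
\hx1&=u^H\hS^{-1}u, & \hx2&=u^H\hS^{-1}Zv, & \hx3&=v^HZ^H\hS^{-1}Zv,\\
\hx4&=u^H\hS^{-1}R\hS^{-1}u, & \hx5&=u^H\hS^{-1}R\hS^{-1}Zv, & \hx6&=v^HZ^H\hS^{-1}R\hS^{-1}Zv .
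\end{align*}
They are the components of two of the quantities in (\ref{FVS}):
\begin{equation}\label{split}
F=\hx1+2\re\hx2+\hx3,\qquad V=\hx4+2\re\hx5+\hx6 .
\end{equation}

\subsection{Asymptotic performance analysis}

Let $(\delta,\td)$ be the unique nonnegative solution (see Appendix \ref{appTech}) of
\begin{equation}\label{system}
\delta=\tfrac1N\tr[R\Psi],\qquad \td=\tfrac1N\tr[T\tP],\qquad\text{where}\quad
\Psi=(\td R+\alpha I)^{-1},\quad \tP=(I+\delta T)^{-1}.
\end{equation}
Put $\gamma=\frac1N\tr[(R\Psi)^2]$ and $\tg=\frac1N\tr[(T\tP)^2]$. The main theorem, \cite[Theorem 1]{RMP}, reads as follows.

\begin{theorem}\label{theoADE}
Under (As1)--(As3),
\begin{align*}
\hx1&\asymp u^H\Psi u, & \hx2&\asymp0, & \hx3&\asymp\delta\,v^HT\tP v,\\
\hx4&\asymp\frac{u^H\Psi R\Psi u}{1-\gamma\tg}, & \hx5&\asymp0, & \hx6&\asymp\frac{\gamma\,v^HT\tP^2v}{1-\gamma\tg}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
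See Appendix \ref{appADE}.
\end{IEEEproof}

\subsection{Consistent estimation of the realized risk}

The forms $\hx4$ and $\hx6$ contain the unknown matrix $R$. Their plug-in estimators are $\hx4_{cnv}=S(u,0)$ and $\hx6_{cnv}=S(0,v)$. The next two statements are Proposition 1 and Theorem 2 of \cite{RMP}. They require that the average weight does not vanish:

\begin{description}
\item[\textbf{(As4)}] $\liminf\frac1N\tr T>0$.
\end{description}

\begin{proposition}\label{propDelta}
Under (As1)--(As4), for all large $M$ the equation
\[
\tfrac1N\tr[ZZ^H\hS^{-1}]=\hat\delta\,\tfrac1N\tr[T(I+\hat\delta T)^{-1}]
\]
has a unique solution $\hat\delta\ge0$, and $\hat\delta\asymp\delta$.
\end{proposition}

\begin{theorem}\label{theoGCE}
Under (As1)--(As4), we have $\hx4\asymp a\,\hx4_{cnv}$ and $\hx6\asymp a\,\hx6_{cnv}+b$, where
\[
a=\Big(\tfrac1N\tr[T(I+\hat\delta T)^{-2}]\Big)^{-1},\qquad
b=-a\,\hat\delta^2\,v^HT^2(I+\hat\delta T)^{-2}v .
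\]
\end{theorem}
\begin{IEEEproof}
Both statements are proved in Appendix \ref{appGCE}.
\end{IEEEproof}

\begin{remark}
Assumption (As2) includes the real and complex Gaussian matrices of \cite{RMP}. The matrices $R$ and $T$ may be singular, $M$ may exceed $N$, and nothing is assumed about the joint law of the matrices $X$ for different $M$.
\end{remark}

\begin{remark}
The bounds on $\|u\|$ and $\alpha$ in (As1) are implicit in \cite{RMP}, where a resolvent theorem is applied with test matrix $uu^H$ at the point $-\alpha<0$. Assumption (As4) is also implicit there, and it holds when the weights average to one. Section \ref{secVal} shows that neither (As4) nor the lower bound on $\alpha$ can be omitted. In the formula for $b$, \cite{RMP} prints $\boldsymbol\upsilon_M$ where the dimensions require $\boldsymbol\upsilon_N$.
\end{remark}

\section{Closed-form validations}\label{secVal}

Simulations can be found in \cite{RMP}. Here we look at two solvable cases, with real Gaussian $X$, $R=I$ and unit vectors $u,v$. Neither is used in the proofs.

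Let $T=I$ and $M/N=c<1$, and let $\alpha\downarrow0$ in the formulas. Then $\td\to1-c$, $\delta\to c/(1-c)$ and $\gamma\tg\to c$. The equivalents of $\hx1$, $\hx3$, $\hx4$ and $\hx6$ tend to $(1-c)^{-1}$, $c$, $(1-c)^{-3}$ and $c/(1-c)$. These values agree with the classical inverse Wishart moments.

Next let $M=N$ and $T=\diag(1,0,\dots,0)$, and let $u$ be the first coordinate vector. Then $\hS=z_1z_1^H+\alpha I$ and $\|z_1\|^2\asymp1$. If $\alpha=1/N$, then $\hx1=N-X_{11}^2/(\alpha+\|z_1\|^2)$, which has no deterministic equivalent. If $\alpha=1$, then $\hat\delta=\|z_1\|^2$ and $a\,\hx4_{cnv}=X_{11}^2$, whereas $\hx4\asymp1$. So Theorem \ref{theoGCE} is false without (As4).

\section{Conclusions}\label{secCon}

The six equivalents of \cite{RMP} follow from one scalar recursion and one derivative. The recursion also explains the system (\ref{system}). A sample of weight $t_n$ has the same average effect as the matrix $t_nR/(N(1+\delta t_n))$, and these matrices add up to $\td R$.

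\appendices

\section{Technical preliminaries}\label{appTech}

\subsection{Normalization and auxiliary relations}

Replacing $(R,u,\alpha)$ by $(R/\alpha,\,u/\sqrt\alpha,\,1)$ preserves (As1). It also leaves unchanged the six forms, their claimed equivalents, $S$, $\delta$, $\td$ and $\hat\delta$. \emph{From now on we take $\alpha=1$.} For $x\ge0$ let
\[
g(x)=\frac1N\sum_{n=1}^N\frac{t_n}{1+xt_n},\qquad \psi(x)=xg(x).
\]
The functions $g,g',g''$ are bounded by $K$, and $\psi$ is nondecreasing. The first equation of (\ref{system}) is to be solved with $\td=g(\delta)$. If $R=0$, it gives $\delta=0$. Otherwise it is equivalent to $1=\frac1N\tr[R(\delta I+\psi(\delta)R)^{-1}]$. The right side is continuous and decreases strictly from $\infty$ to $0$, so there is exactly one solution.

Clearly $\delta,\td\le K$ and $g'(\delta)=-\tg$. Since $\td R\Psi\preceq I$, we have $\td\gamma\le\delta$. Also $\tg\le\td\,\|T\tP\|$. Therefore
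\begin{equation}\label{gap}
1-\gamma\tg\ \ge\ 1-\delta\|T\tP\|\ =\ \frac1{1+\delta\|T\|}\ \ge\ \frac1K .
\end{equation}

If $A\succeq\frac12I$ and $A\succeq YY^H$, then $\|A^{-1/2}Y\|\le1$. Hence, for every vector $y$,
\begin{equation}\label{bounded}
\|A^{-1}(u+Yy)\|\le2\|u\|+\sqrt2\,\|y\| .
\end{equation}

\begin{lemma}[Recursive least squares]\label{lemRLS}
For a positive definite matrix $B$, vectors $y,z$ and a scalar $\beta$,
\[
(y+\beta z)^H(B+zz^H)^{-1}(y+\beta z)=y^HB^{-1}y+|\beta|^2-\frac{|\beta-z^HB^{-1}y|^2}{1+z^HB^{-1}z}.
\]
\end{lemma}
\begin{IEEEproof}
Put $s=z^HB^{-1}y$ and $q=z^HB^{-1}z$. By the Sherman--Morrison formula, the left side minus $y^HB^{-1}y$ equals
\[
2\re(\bar\beta s)+|\beta|^2q-\frac{|s+\beta q|^2}{1+q}
=\frac{2\re(\bar\beta s)+|\beta|^2q-|s|^2}{1+q}
=|\beta|^2-\frac{|\beta-s|^2}{1+q}.
\]
\end{IEEEproof}

\subsection{Stochastic convergence results}

We use Burkholder's inequality \cite[Theorem 9]{B66}, combined with Minkowski's inequality, in the following form. For each $r\ge2$ there is a constant $K_r$ such that all real or complex martingale differences $Y_1,\dots,Y_n$ satisfy
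\begin{equation}\label{burk}
\Big\|\sum_kY_k\Big\|_r\le K_r\Big(\sum_k\|Y_k\|_r^2\Big)^{1/2}.
\end{equation}
It has the following standard consequence.

\begin{lemma}\label{lemMom}
For a nonrandom vector $h$ and a nonrandom Hermitian matrix $G$,
\[
\|z_n^Hh\|_{4p}\le KN^{-1/2}\|h\|,\qquad
\big\|z_n^HGz_n-\tfrac{t_n}N\tr[RG]\big\|_{2p}\le KN^{-1/2}\|G\| .
\]
\end{lemma}
\begin{IEEEproof}
Let $x$ be the $n$th column of $X$. By (\ref{burk}), $\|x^Hy\|_{4p}\le K\|y\|$ for every nonrandom $y$, which gives the first bound. For Hermitian $A$, the variable $x^HAx-\tr A$ is the sum over $i$ of the martingale differences
\[
A_{ii}(|x_i|^2-1)+2\re\Big(\bar x_i\sum_{j<i}A_{ij}x_j\Big).
\]
The $i$th of these has $L^{2p}$ norm at most $K(\sum_j|A_{ij}|^2)^{1/2}$. So (\ref{burk}) gives $\|x^HAx-\tr A\|_{2p}\le K\|A\|_F\le K\sqrt M\|A\|$. Take $A=\frac{t_n}N(R^{1/2})^HGR^{1/2}$.
\end{IEEEproof}

The next proposition is the core of the proof.

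\begin{proposition}\label{propMain}
Let $P$ be a nonrandom positive definite matrix, and put $d=\frac1N\tr[RP^{-1}]$ and $D=P-g(d)R$. If $D\succeq\frac12I$, then
\begin{equation}\label{Delta}
\Delta=m^H(D+ZZ^H)^{-1}m-u^HP^{-1}u-\sum_{n=1}^N\frac{dt_n}{1+dt_n}|v_n|^2
\end{equation}
satisfies $\|\Delta\|_p\le KN^{-1/2}$. In particular, $\Delta\asymp0$.
\end{proposition}

\begin{IEEEproof}
Let $\lambda_n=t_n/(N(1+dt_n))$, so that $0\le\lambda_n\le K/N$ and $\sum_n\lambda_n=g(d)$. For $0\le n\le N$ define
\[
A_n=D+\sum_{k\le n}z_kz_k^H+\sum_{k>n}\lambda_kR,\qquad m_n=u+\sum_{k\le n}v_kz_k .
\]
Thus $A_0=P$ and $A_N=D+ZZ^H$. We follow the two errors
\[
\Delta_n(u,v)=m_n^HA_n^{-1}m_n-u^HP^{-1}u-\sum_{k\le n}\frac{dt_k}{1+dt_k}|v_k|^2,
\qquad \eta_n=\tfrac1N\tr[RA_n^{-1}]-d .
\]
Both vanish at $n=0$, and $\Delta_N=\Delta$.

\emph{Step 1: one exchange.} Fix $n\ge1$, and let $\E_{n-1}$ denote expectation given $z_1,\dots,z_{n-1}$. Put
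\[
B=A_{n-1}-\lambda_nR=A_n-z_nz_n^H,\qquad h=B^{-1}m_{n-1},\qquad
\varepsilon=v_n-z_n^Hh,\qquad q=z_n^HB^{-1}z_n\ge0 .
\]
The matrix $B$ and the vector $h$ depend only on $z_1,\dots,z_{n-1}$. We have $A_{n-1}\succeq B\succeq\frac12I$, and $\|h\|\le K$ by (\ref{bounded}). The identity
\[
A_{n-1}^{-1}=B^{-1}-\lambda_nB^{-1}RB^{-1}+\lambda_n^2B^{-1}RA_{n-1}^{-1}RB^{-1}
\]
gives
\begin{align}
\tfrac1N\tr[RB^{-1}]&=d+\eta_{n-1}+O(N^{-1}),\label{trace}\\
m_{n-1}^HA_{n-1}^{-1}m_{n-1}&=m_{n-1}^HB^{-1}m_{n-1}-\lambda_nh^HRh+O(N^{-2}).\label{before}
\end{align}
On the other hand, Lemma \ref{lemRLS} gives
\begin{equation}\label{after}
m_n^HA_n^{-1}m_n=m_{n-1}^HB^{-1}m_{n-1}+|v_n|^2-\frac{|\varepsilon|^2}{1+q}.
\end{equation}
Subtract (\ref{before}) from (\ref{after}), and note that $\E_{n-1}|\varepsilon|^2=|v_n|^2+\frac{t_n}Nh^HRh$. The result is
\begin{equation}\label{key}
\Delta_n-\Delta_{n-1}=\frac{\E_{n-1}|\varepsilon|^2}{1+dt_n}-\frac{|\varepsilon|^2}{1+q}+O(N^{-2}).
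\end{equation}

\emph{Step 2: summing the exchanges.} The right side of (\ref{key}) is $U_n+W_n+O(N^{-2})$, where
\[
U_n=\frac{\E_{n-1}|\varepsilon|^2-|\varepsilon|^2}{1+dt_n},\qquad
W_n=\frac{|\varepsilon|^2\,(q-dt_n)}{(1+dt_n)(1+q)} .
\]
We apply Lemma \ref{lemMom} conditionally on $z_1,\dots,z_{n-1}$. The $U_n$ are martingale differences, and
\[
\|U_n\|_p\le2\,\big\||\varepsilon|^2-|v_n|^2\big\|_p\le K\big(|v_n|N^{-1/2}+N^{-1}\big).
\]
Since $\|v\|\le K$, (\ref{burk}) gives $\|\sum_{k\le n}U_k\|_p\le KN^{-1/2}$.

Next, $|W_n|\le|\varepsilon|^2|q-dt_n|$. By Lemma \ref{lemMom} and (\ref{trace}),
\[
\big(\E_{n-1}|\varepsilon|^{4p}\big)^{1/(2p)}\le K\big(|v_n|^2+N^{-1}\big),\qquad
\big(\E_{n-1}|q-dt_n|^{2p}\big)^{1/(2p)}\le K\big(N^{-1/2}+|\eta_{n-1}|\big).
\]
The conditional Cauchy--Schwarz inequality therefore gives
\[
\|W_n\|_p\le K\big(|v_n|^2+N^{-1}\big)\big(N^{-1/2}+\|\eta_{n-1}\|_p\big).
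\]
Summing (\ref{key}), we obtain
\begin{equation}\label{rec}
\|\Delta_n(u,v)\|_p\le KN^{-1/2}+K\sum_{k=1}^n\big(|v_k|^2+N^{-1}\big)\|\eta_{k-1}\|_p .
\end{equation}
The constant depends on $u$ and $v$ only through a bound on their norms.

\emph{Step 3: Gronwall's inequality.} The columns $r_1,\dots,r_M$ of $R^{1/2}$ have norm at most $\|R\|^{1/2}$, and $\eta_n=\frac1N\sum_i\Delta_n(r_i,0)$. So (\ref{rec}) with $v=0$ yields
\[
\|\eta_n\|_p\le KN^{-1/2}+\frac KN\sum_{k<n}\|\eta_k\|_p .
\]
By induction, with this same $K$, we get $\|\eta_n\|_p\le KN^{-1/2}(1+K/N)^n\le Ke^KN^{-1/2}$. Inserting this into (\ref{rec}) proves the bound on $\|\Delta\|_p$. Finally, $\sum_MN^{-p/2}<\infty$ because $p>2$ and $M\le KN$. Markov's inequality and the Borel--Cantelli lemma give $\Delta\asymp0$.
\end{IEEEproof}

Since $P$ is a free parameter, we can differentiate with respect to it.

\begin{proposition}\label{propDer}
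Let $C\succeq0$ be nonrandom with $\|C\|\le K$, and put $\gamma_C=\frac1N\tr[R\Psi C\Psi]$. Then
\[
w^H(C-\tg\gamma_CR)\,w\ \asymp\ u^H\Psi C\Psi u+\gamma_C\,v^HT\tP^2v .
\]
\end{proposition}

\begin{IEEEproof}
For $s\ge0$ let $P_s=\Psi^{-1}+sC$. Let $d_s$, $D_s$ and $\Delta(s)$ be the corresponding quantities of Proposition \ref{propMain}. By (\ref{system}), $d_0=\delta$ and $D_0=I$. Since $P_s\succeq I$, the first two derivatives of $P_s^{-1}$, $d_s$ and $D_s$ are bounded by $K$. Hence $D_s\succeq\frac12I$ on an interval $[0,s_0]$, where $s_0>0$ does not depend on $M$. For each fixed $s$ in this interval, $\Delta(s)\asymp0$.

On the same interval $|\Delta''(s)|\le K$. This is clear for the two nonrandom terms of (\ref{Delta}). The random term has second derivative
\[
2h^HD_s'(D_s+ZZ^H)^{-1}D_s'h-h^HD_s''h,\qquad h=(D_s+ZZ^H)^{-1}m,
\]
and $\|h\|\le K$ by (\ref{bounded}). Taylor's formula now gives
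\[
|\Delta'(0)|\le\frac{|\Delta(s)-\Delta(0)|}{s}+Ks,\qquad 0<s\le s_0 .
\]
Letting $M\to\infty$, and then $s\to0$ along a sequence, shows that $\Delta'(0)\asymp0$. Finally, $d_0'=-\gamma_C$ and $D_0'=C-g'(\delta)d_0'R=C-\tg\gamma_CR$, so that
\[
\Delta'(0)=-w^H(C-\tg\gamma_CR)\,w+u^H\Psi C\Psi u+\gamma_C\,v^HT\tP^2v .
\]
\end{IEEEproof}

\section{Proof of Theorem \ref{theoADE}}\label{appADE}

\subsection{The terms $\hx1$, $\hx2$ and $\hx3$}

Proposition \ref{propMain} with $P=\Psi^{-1}$, for which $d=\delta$ and $D=I$, states that
\begin{equation}\label{Feq}
F(u,v)\asymp u^H\Psi u+\delta\,v^HT\tP v .
\end{equation}
Taking $v=0$ gives the equivalent of $\hx1$, and taking $u=0$ gives that of $\hx3$. By (\ref{split}), it follows that $\re\hx2\asymp0$. In the complex case, replacing $v$ by $\mathrm iv$ treats the imaginary part.

\subsection{The terms $\hx4$, $\hx5$ and $\hx6$}

Proposition \ref{propDer} with $C=R$, for which $\gamma_C=\gamma$, states that
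\[
(1-\gamma\tg)\,V(u,v)\asymp u^H\Psi R\Psi u+\gamma\,v^HT\tP^2v .
\]
By (\ref{gap}) we may divide by $1-\gamma\tg$. The same substitutions as above give the equivalents of $\hx4$, $\hx6$ and $\hx5$. \hfill\IEEEQED

\section{Proof of Proposition \ref{propDelta} and Theorem \ref{theoGCE}}\label{appGCE}

By (As4), for all large $M$,
\begin{equation}\label{slope}
\psi'(x)=\tfrac1N\tr[T(I+xT)^{-2}]\ge1/K,\qquad 0\le x\le\delta+1 .
\end{equation}
The equation for $\hat\delta$ is $\psi(\hat\delta)=\ell$, where $\ell=\frac1N\tr[ZZ^H\hS^{-1}]$. The function $\psi$ increases continuously and strictly from $0$ to $\rank(T)/N$. The matrix $ZZ^H\hS^{-1}$ has at most $\rank(T)$ nonzero eigenvalues, all in $(0,1)$, so $0\le\ell<\rank(T)/N$. Hence $\hat\delta$ exists and is unique.

Apply the $L^p$ bound of Proposition \ref{propMain} with $P=\Psi^{-1}$ and $v=0$, and average over the coordinate vectors $u$. This gives $\|\frac1N\tr[\hS^{-1}-\Psi]\|_p\le KN^{-1/2}$. By the Borel--Cantelli lemma,
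\[
\psi(\hat\delta)=\tfrac1N\tr[I-\hS^{-1}]\asymp\tfrac1N\tr[I-\Psi]=\td\delta=\psi(\delta).
\]
By (\ref{slope}), $\min\{1,|\hat\delta-\delta|\}\le K|\psi(\hat\delta)-\psi(\delta)|$. This proves Proposition \ref{propDelta}.

Now use Proposition \ref{propDer} with $C=\Psi^{-1}=I+\td R$. Then $\gamma_C=\delta$, and $\td-\delta\tg=\psi'(\delta)$, so
\[
\|w\|^2+\psi'(\delta)\,V\asymp u^H\Psi u+\delta\,v^HT\tP^2v .
\]
Subtract this from (\ref{Feq}). Since $F=w^H\hS w=\|w\|^2+S$ and $\tP-\tP^2=\delta T\tP^2$, we obtain
\begin{equation}\label{final}
S-\psi'(\delta)\,V\asymp\delta^2\,v^HT^2(I+\delta T)^{-2}v .
\end{equation}
Both $\psi'(x)$ and $x^2v^HT^2(I+xT)^{-2}v$ are $K$-Lipschitz on $x\ge0$, and $V\le K$ by (\ref{bounded}). So we may replace $\delta$ by $\hat\delta$ in (\ref{final}). By (\ref{slope}), we may then multiply by $a=1/\psi'(\hat\delta)$. This gives $V(u,v)\asymp a\,S(u,v)+b$. The cases $v=0$ and $u=0$ are the two assertions of Theorem \ref{theoGCE}. \hfill\IEEEQED

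\end{document}
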